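# Almost-Linear-Time Codec Placement under Transformation Rules: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Spallanzani places codecs in linear time when operators only require their ports to share a codec, and asks which transformations of codec parameters preserve his guarantees. This work classifies all tables of transformation rules over a finite parameter set, with linear time relaxed to $m^{1+o(1)}$.

If the table has symmetric polymorphisms of all arities, an almost-linear-time algorithm re-encodes a vanishing fraction of the data whenever an optimal placement does. For every other table this task is NP-hard, assuming the Unique Games Conjecture.

The algorithm relies on a result of independent interest: every finite-domain constraint satisfaction problem of bounded width can be decided, and a solution found, in deterministic almost-linear time. Every other such problem is at least as hard as sparse linear systems over a prime field. A corresponding criterion determines when all the codecs of a subgraph can be derived in almost-linear time from the codec at its absolute dominator.

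## 1 Rationale

A compressed model must re-encode a tensor whenever its producer and consumers disagree on its format. Spallanzani [2026] derives the positions of these codecs from per-operator rules. His algorithm runs in linear time and returns weakly connected subgraphs, each with an *absolute dominator*: a point on all entry-exit paths, where codec parameters can be learned.

His rules can only declare that ports have equal codecs. Many operators transform codecs instead: a multiplication multiplies scales, and a transposition turns row blocks into column blocks. He leaves open which classes of transformation preserve weak connectedness, absolute dominance, and linear time. The question contains three tasks:

- **reconciliation**: find formats that obey all rules and need no re-encoding, if they exist;
- **placement**: otherwise, re-encode as little data as possible;
- **derivation**: express all the formats of a subgraph in terms of the format at its dominator.

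Compilers typically handle these tasks by local rewriting [Rotem et al., 2018]. Eisenhofer et al. [2026] formalize the analogous problem for tensor layouts. They prove that it has no finite approximation ratio in general unless P = NP, and they solve it on graphs of bounded treewidth. They do not determine which rules are responsible for the hardness.

Reconciliation is a constraint satisfaction problem (CSP). The CSPs that local consistency tests decide are those of *bounded width* [Barto and Kozik, 2014; Kozik, 2021]. Special cases such as 2-SAT take linear time [Aspvall et al., 1979]. The general tests probe each value of each variable separately, and I know of no earlier subquadratic bound for the whole class.

Placement resembles *robust satisfiability*, in which one pays for violated constraints. There, bounded width is the threshold for polynomial time [Barto and Kozik, 2016], and linear programming suffices for the subclass of width one [Kun et al., 2012; Dalmau and Krokhin, 2013]. A codec, however, is paid for once and can serve any number of consumers. This sharing turns out to move the threshold.

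This work locates the threshold for each of the three tasks, for every finite table of rules.

## 2 The algorithm

Fix a finite set $\Theta$ of **formats**. A format may record a data type, a block shape, a layout, or a power-of-two scale.

A **rule** is a non-empty relation $\rho\subseteq\Theta^k$ on the $k$ ports of an operator, which include at least one input and one output. A **table** $\Gamma$ is a finite set of rules. Every table contains *merge*, $\{(a,a;a)\}_{a\in\Theta}$, and *split*, $\{(a;a,a)\}_{a\in\Theta}$, where the semicolon separates inputs from outputs. The table is fixed, and constants may depend on it.

A **graph** consists of operators, each with a rule, and tensors. Each port is attached to one tensor. Each tensor is attached to at least one port and to at most one output port. The graph is acyclic and has $m$ ports. Tensor $x$ has size $w_x\ge0$, with $\sum_x w_x=1$.

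A **placement** selects a tuple from the rule of each operator. Let $F_x$ be the set of formats selected at the ports of $x$. The tensor is **re-encoded** if $|F_x|>1$. The cost is the normalized number of codec items,
$$\sum_x w_x\,(|F_x|-1),$$
and $\mathrm{OPT}$ denotes its minimum.

A **polymorphism** of a set of relations is a map $f:\Theta^r\to\Theta$ that, applied coordinatewise to $r$ tuples of any of the relations, returns a tuple of that relation. A set of relations

- is **symmetric** if, for every $r$, it has an $r$-ary polymorphism that ignores the order of its arguments;
- has **bounded width** if, for all large $r$, it has an $r$-ary polymorphism with $f(b,a,\dots,a)=f(a,b,a,\dots,a)=\dots=f(a,\dots,a,b)$ for all $a,b$.

The second condition is the standard algebraic characterization of bounded width. The first condition implies it.

The algorithm has four steps.

1. **Prune.** Record implications between statements of the form "this format lies in that set". Statements on a common cycle are equivalent, which excludes some formats. Exclusions only add implications, so one incremental computation of strong components handles the whole process.
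2. **Shrink.** Narrow the remaining choices without backtracking. After pruning, the strong components are generated by local equivalences, so a union-find structure locates each safe choice.
3. **Relax.** Approximately solve a linear program that gives each tensor a distribution $\mu$ over formats.
4. **Round.** Choose each format using only the comparisons between the numbers $\mu(A)$, $A\subseteq\Theta$. Every symmetric table turns out to have such a rounding rule. A tensor is re-encoded only if its comparisons are ambiguous or its ports disagree with $\mu$.

The first two steps perform reconciliation. The last two handle graphs that need codecs.

**Theorem 1 (placement).** *Let $\Gamma$ be a table.*

- *If $\Gamma$ is symmetric, a deterministic algorithm finds a placement in time $m^{1+o(1)}$. Its cost is $0$ if $\mathrm{OPT}=0$. If $\mathrm{OPT}\le\varepsilon$, its cost is $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $m$.*
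- *Otherwise, assuming the Unique Games Conjecture, there is $c>0$ such that for every $\varepsilon\in(0,c)$ it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}>c$.*

A proof of the Unique Games Conjecture has been announced [OpenAI, 2026].

The next theorem holds for arbitrary CSP instances, in which $m$ counts occurrences of variables.

**Theorem 2 (reconciliation).** *Let $\Gamma$ be a finite set of relations on a finite set.*

- *If $\Gamma$ has bounded width, a deterministic algorithm finds a solution of a given instance, or reports that none exists, in time $m^{1+o(1)}$.*
- *Otherwise, for some prime $p$, solvability of sparse linear systems over $\mathbb F_p$ reduces in linear time to solvability of instances over $\Gamma$. If $\Gamma$ is a table, these instances can be taken to be graphs.*

A graph is **dominated** by a tensor $c$ if $c$ lies on every path from an entry (a tensor without a producer) to an exit (a tensor without a consumer). Such a graph is weakly connected. A **derivation** gives each tensor a function $s_x:\Theta\to\Theta$, with $s_c=\mathrm{id}$, such that for every $\theta$ the formats $s_x(\theta)$ obey all rules. Whichever format is learned at $c$, no further codec is then needed.

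Dominance limits how rules can be combined, so the criterion changes. Let $\hat\rho$ be the relation on $\Theta^\Theta$ that holds when $\rho$ holds at every argument $\theta$. The **sorts** are the subsets of $\Theta^\Theta$ generated as follows:

- $\{\mathrm{id}\}$ is a sort;
- if each input of some $\hat\rho$ is confined to a sort, the set of possible values of any one output is a sort.

Let $\Gamma^\downarrow$ consist of all relations $\hat\rho\cap(D_1\times\dots\times D_k)$ in which the $D_i$ are sorts. Define $\Gamma^\uparrow$ in the same way, with inputs and outputs exchanged.

**Theorem 3 (derivation).** *Let $\Gamma$ be a table.*

- *If $\Gamma^\downarrow$ and $\Gamma^\uparrow$ have bounded width, a deterministic algorithm finds a derivation of a given dominated graph, or reports that none exists, in time $m^{1+o(1)}$.*
- *Otherwise, for some prime $p$, solvability of sparse linear systems over $\mathbb F_p$ reduces in linear time to the existence of a derivation.*

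## 3 Evaluation

This section applies the criteria to concrete tables. Each table also contains the *pins* $\{(a;a)\}$, one for each $a\in\Theta$, which model operators that support a single format. "Fast" means almost-linear time, and "hard" refers to the second part of the relevant theorem.

| Additional rules | Placement | Reconciliation | Derivation |
|---|---|---|---|
| None | fast | fast | fast |
| Exponents: $e'=e+\text{const}$, $e'\ge e$, $e'=\max(e_1,e_2)$ | fast | fast | fast |
| Transposition of row and column blocks | hard | fast | fast |
| Transposition of row, column, and square blocks | fast | fast | fast |
| Scale product: $e'=e_1+e_2$ on $\{-b,\dots,b\}$, $b\ge1$ | hard | hard | hard |

In the first two rows, the maximum is a symmetric polymorphism.

The next two rows are tables of invertible transformations. Any such table has bounded width: return the value of all but at most one argument if there is such a value, and the first argument otherwise. It is symmetric exactly when some format is fixed by all the transformations. Indeed, a symmetric polymorphism applied to a list of all formats returns a fixed format. Conversely, one can return the common value of the arguments when they agree, and the fixed format otherwise. Supporting a single transposition-invariant format therefore changes the complexity of placement.

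In the last row, $x\ge0$ is expressed by $\exists y\,(x+y=b)$. The equation $x+y+z=1$ then expresses 1-in-3 SAT, which excludes bounded width.

For derivation, the direction of the product matters. Downstream, every sort has at most one element, so $\Gamma^\downarrow$ has bounded width. Upstream, the identities $\mathrm{id}=0+\mathrm{id}$ and $0=g+(-g)$ make all of $\Theta^\Theta$ a sort, so $\Gamma^\uparrow$ inherits the obstruction. Multiplying scales after the dominator is easy, while factoring a scale before it is hard.

## 4 Discussion

The classification assumes finitely many formats, so it does not cover real-valued scales. The constants grow quickly with the table, and the algorithms have not been implemented.

The running time is almost linear rather than linear. In reconciliation, everything except the maintenance of strong components takes $O(m\log m)$ time. The negative parts of Theorems 2 and 3 are reductions to a problem whose standard algorithm takes about quadratic time [Wiedemann, 1986]. They are not unconditional lower bounds.

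Theorem 1 bounds the fraction of re-encoded data and does not give an approximation ratio. It also does not require formats to be derived from dominators. Theorem 3 imposes that requirement, but it does not optimize how to divide a subgraph that has no derivation.

Although symmetry involves infinitely many arities, Theorem 10 below turns it into a finite test. A toolchain can therefore classify its table once, independently of any model.

## A Pseudocode & proofs

### Notation

**Algebras.** For the algorithms, restrict $\Theta$ to the image of a unary polymorphism whose image is smallest. This changes neither solvability nor $\mathrm{OPT}$, and afterwards every unary polymorphism is a permutation. Composing a polymorphism $f$ with the inverse of $a\mapsto f(a,\dots,a)$ makes it *idempotent*, meaning $f(a,\dots,a)=a$. Both operations preserve the identities that define symmetry and bounded width.

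Let $\mathbf A$ be $\Theta$ with all its idempotent polymorphisms, which are called *terms*. Terms act coordinatewise on tuples. A *subalgebra* is a non-empty set closed under terms. An algebra is *simple* if it has at least two elements and only the two trivial congruences. A subalgebra $B$ **absorbs** $P\supseteq B$ through a term $t$ of arity at least two if $t$ returns an element of $B$ whenever all its arguments are in $P$ and at most one is outside $B$.

**Networks.** A network is a finite loopless multigraph of *sites* and *links*. Site $x$ has a domain $P_x$. A link between $x$ and $y$ gives a *step* $e:x\to y$ with a relation $R_e\subseteq P_x\times P_y$, and a reverse step $\bar e$ with the inverse relation. A *solution* selects an element of each domain so that every $R_e$ holds.

A *subnetwork* has the same sites and links, with subsets of the domains and relations. It is a *restriction* if it keeps every pair whose two entries survive. A network is **closed** if its domains and relations are subalgebras of powers of $\mathbf A$.

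The network of an instance has a site for each constraint, whose domain is its relation, and a site for each port, whose domain is $\Theta$. Each constraint is linked to its ports by the coordinate projections. The ports of each variable are linked in a path by equality. This network is closed, has size $O(m)$, and has bounded degrees and domains. Its solutions are those of the instance. An instance that uses an empty relation is rejected at once.

**Walks.** A *trace* of a walk $p$ is a sequence of domain elements that obeys the successive steps of $p$. The relation $R_p$ consists of the endpoint pairs of traces, and $A+p$ is the image of $A$ under $R_p$. Walks may be empty.

Fix $\omega\ge1$ such that $R^\omega\circ R^\omega=R^\omega$ for every binary relation $R$ on any of the domains. For a closed walk $p$, put $E_p=R_p^\omega$.

**Consistency.** A network is **arc-consistent** if its domains are non-empty and $P_x+e=P_y$ for every step $e:x\to y$.

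Its **set digraph** has a node $(x,A)$ for each $\emptyset\ne A\subsetneq P_x$. For each step $e:x\to y$ with $A+e\ne P_y$, it has an arc $(x,A)\to(y,A+e)$. This arc is **reversible** if $A+e\bar e=A$. An arc-consistent network is

- **balanced** if every arc on a directed cycle is reversible;
- **Prague** if it is balanced and no strong component contains two nodes of the same site.

These are the weak Prague conditions of Barto and Kozik [2016].

### Cited results

**(C1)** Suppose $\Gamma$ has bounded width. Let $B$ and $B'$ be quotients of subalgebras of finite powers of $\mathbf A$, neither with a proper absorbing subalgebra.

- (a) If a subalgebra of $B\times B'$ is connected as a bipartite graph on $B\sqcup B'$, it equals $B\times B'$.
- (b) If $B$ is simple, there are a term $t$ and elements $s_1,\dots,s_n,s^*\in B$ such that $t$ returns $s^*$ on every tuple that differs from $(s_1,\dots,s_n)$ in at most one position.

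By Maróti and McKenzie [2008], $\mathbf A$ generates a congruence meet-semidistributive variety. Part (a) is then the Absorption Theorem [Barto and Kozik, 2012]. Part (b) is the existence of pointing terms [Barto and Kozik, 2014; Barto et al., 2015].

**(C2)** A finite set of relations without bounded width pp-constructs three-variable linear equations over some $\mathbb F_p$ [see Barto et al., 2017]. The resulting reduction replaces each variable and each equation by a gadget of constant size, and so takes linear time.

**(C3)** The strong components of a digraph with $O(m)$ nodes can be explicitly maintained under $O(m)$ arc insertions, deterministically, in total time $m^{1+o(1)}$ [Chen et al., 2024].

**(C4)** A *unique game* is a graph on a set $V$ with a permutation $\pi_{uv}$ of $[n]$ on each edge. Assuming the Unique Games Conjecture, for all $\varepsilon,\gamma>0$ and $t\in\mathbb N$ there is $n$ for which the following cases are NP-hard to distinguish [Khot and Regev, 2008]:

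- *Yes:* there are $V_0$ with $|V_0|\ge(1-\varepsilon)|V|$ and labels $L(v)$ with $\pi_{uv}(L(u))=L(v)$ on all edges inside $V_0$.
- *No:* there are no $V_0$ with $|V_0|\ge\gamma|V|$ and lists $L(v)$ of size at most $t$ with $\pi_{uv}(L(u))\cap L(v)\ne\emptyset$ on all edges inside $V_0$.

**(C5)** Fix $\alpha>0$ and a reversible, irreducible, aperiodic Markov chain on a finite set $\Omega$. There is $t$ such that, for every $n$, each $A\subseteq\Omega^n$ has a set $J(A)$ of at most $t$ influential coordinates with two properties. The map $J$ commutes with permutations of coordinates. If $A$ and $B$ have stationary measure at least $\alpha$ and the product chain has no transition from $A$ to $B$, then $J(A)\cap J(B)\neq\emptyset$ [Dinur et al., 2008, building on Mossel et al., 2010].

### Reconcile and place

```
Algorithm 1: reconcile(G)
    N ← prune(network(G))
    if N has an empty domain: return "none"
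    return shrink(close(N))

Algorithm 2: place(G)
    sort the tensors so that w_1 ≤ w_2 ≤ ...
    find, by binary search, the least j such that reconcile
        succeeds when tensors 1, ..., j are detached
    first  ← the placement found for this j
    second ← round(relax(G, δ)), with δ = m^(−1/log log m)
    return the cheaper of first and second
```

*Detaching* a tensor removes the equality links between its ports.

**Proof of Theorem 2.** The first part follows from Theorems 5–8. For the second, use (C2) after splitting long equations into three-variable ones. To turn an instance into a graph, make each variable an entry and each constraint an operator. The operator reads its input variables and writes fresh tensors. Each fresh tensor feeds a merge together with the corresponding output variable. ∎

**Proof of Theorem 1.** The second part is Theorem 13. For the first, Theorems 2, 11, and 12 bound the running time of Algorithm 2 by $m^{1+o(1)}$.

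The index $j$ exists because rules are non-empty. If $j=0$, the first placement costs $0$. Otherwise every placement re-encodes a tensor of index at least $j$, so $\mathrm{OPT}\ge w_j$. The first placement thus costs at most $|\Theta|\,m\cdot\mathrm{OPT}$. This settles the case $\mathrm{OPT}=0$, and it gives cost $O(\sqrt\varepsilon)$ when $m\le\varepsilon^{-1/2}$.

When $m>\varepsilon^{-1/2}$,
$$\log\frac1\delta=\frac{\log m}{\log\log m}=\Omega\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
Let $\zeta$ be $\delta$ plus the value of the relaxed solution. Theorem 11 gives $\zeta\le2\varepsilon+3\delta$, and Theorem 12 gives the claimed cost. ∎

### Prune

The following reformulation is essentially due to Barto and Kozik [2016].

**Theorem 4.** *An arc-consistent network is Prague if and only if, for all closed walks $p,q$ at the same site, $E_{pq}$ is an equivalence relation containing $R_p$.*

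*Proof.* Suppose the network is Prague. Let $r=(pq)^\omega$, based at $x$, and for $a\in P_x$ let $A_a=\{a\}+r$. Then $A_a+r=A_a$.

If $A_a\ne P_x$, then $r$ labels a closed walk through $(x,A_a)$ in the set digraph. Its arcs are reversible, so $A_a$ is closed under taking $E_{pq}$-predecessors. It also visits $(x,A_a+p)$, so $A_a+p=A_a$. Both conclusions are immediate if $A_a=P_x$.

Since $a$ is a predecessor of the elements of $A_a$, it lies in $A_a$. If $b\in A_a$, then $a$ is a predecessor of $b\in A_b$, so $a\in A_b$. Hence the transitive relation $E_{pq}$ is an equivalence. It contains $R_p$ because $A_a+p=A_a$.

Conversely, assume the condition. Let $A+r=A$, and let $e$ be the first step of $r$. Then $A$ is a union of $E_r$-classes, and $R_r\subseteq E_r$. Any element of $A+e\bar e$ starts a trace of $r$ that ends in $A$, so it belongs to $A$. Thus the first arc is reversible.

Finally, let $A+p=B$ and $B+q=A$ at one site. The set $A$ is a union of $E_{pq}$-classes and $R_p\subseteq E_{pq}$, so $B\subseteq A$. By symmetry, $A=B$. ∎

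Let $Q_x$ be the initial domain of $x$. The **implication graph** has a node $(x,A)$ for every $A\subseteq Q_x$. It has an arc $(x,A)\to(y,B)$ whenever some step $e:x\to y$ currently satisfies $A+e\subseteq B$. Write $\sim$ for membership in the same strong component.

```
Algorithm 3: prune(N)
    repeat until nothing changes:
      (i)   delete any value with no partner along some step,
            and any pair that contains a deleted value
      (ii)  if (x,A) ~ (y,B) and e: x → y is a step, delete from R_e
            each (a,b) for which exactly one of a ∈ A, b ∈ B holds
      (iii) if (x,A) ~ (x,B), delete from P_x each value
            that lies in exactly one of A, B
```

**Theorem 5.** *Algorithm 3 preserves all solutions. It ends with an empty domain or a Prague network. On the network of an instance it takes time $m^{1+o(1)}$.*

*Proof.* Let $s$ be a solution. Along an arc, $s_x\in A$ implies $s_y\in B$. These statements are therefore equivalent within a strong component, and no deletion affects $s$.

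Suppose no domain is empty at termination. Rule (i) gives arc consistency. The set digraph is a subgraph of the implication graph. Rule (ii) therefore makes every arc on one of its cycles reversible, and rule (iii) gives the remaining Prague condition.

There are $O(m)$ deletions and $O(m)$ possible arcs. Shrinking a relation never invalidates $A+e\subseteq B$, so arcs are only inserted. Each deletion needs constant work to find the new arcs and the new applications of (i). Maintain the strong components by (C3). Since that algorithm is deterministic, insertions may depend on its earlier answers.

Rules (ii) and (iii) concern pairs of nodes at equal or adjacent sites, and each node belongs to $O(1)$ such pairs. A pair needs attention only when its nodes first share a component. At each merger, relabel the smaller component and inspect the pairs of its nodes. This takes $O(m\log m)$ time in total. ∎

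### Shrink

Theorems 6 and 7 adapt the existence proofs of Barto and Kozik [2014, 2016]. The details are included because the running time in Theorem 8 depends on the exact form of each move.

The operation `close` replaces each domain and each relation by the subalgebra it generates. It takes constant time per site and link, and its output lies inside any closed network containing its input.

**Theorem 6.** *The closure of a Prague network is Prague.*

*Proof.* Terms commute with projections, so the closure is arc-consistent. A term applied to traces of a walk gives a trace of that walk in the closure. Below, $+$ refers to the closure, while $R$ and $E$ refer to the original network.

Let $A+r=A$ with $r=er'$. Let $(a,b)$ be a pair of the closure along $e$, with $b\in A+e$. Write it as a term applied to pairs $(a_i,b_i)\in R_e$. Continue $b_i$ along $r'$ to some $a_i'$. By Theorem 4, $(a_i',a_i)\in E_r$. So $r'r^\omega$ has a trace from $b_i$ to $a_i$. Applying the term gives a trace from $b$ to $a$, whence $a\in A+r^{\omega+1}=A$. This proves balance.

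Now let $A+p=B$ and $B+q=A$ at one site. Write $a\in A$ as a term applied to original values $a_i$. Each $a_i$ has an $R_p$-predecessor, which is $E_{pq}$-equivalent to it. So $(pq)^\omega p$ has a trace from $a_i$ to itself. Applying the term gives $a\in A+(pq)^\omega p=B$. By symmetry, $A=B$. ∎

```
Algorithm 4: shrink(N)
    while some domain has more than one element:
        if some domain has a proper absorbing subalgebra:
            make an absorbing move
        else:
            make a pointing move
    return the remaining values
```

The two moves are defined in the next proof.

**Theorem 7.** *Suppose $\Gamma$ has bounded width. On any closed Prague network, Algorithm 4 returns a solution.*

*Proof.* An arc-consistent network with singleton domains is a solution. It thus suffices to show that each move produces a proper restriction $N^*$ that is closed and Prague.

*Absorbing move.* If $B$ absorbs $P_x$ through $t$, then $B+e$ absorbs $P_y$ through $t$ for each step $e:x\to y$. Hence the set digraph has a sink strong component whose nodes absorb through one term $t$. Take any such component. It has at most one node $(x,B_x)$ per site. Put $P_x^*=B_x$ at these sites, and $P^*_x=P_x$ elsewhere.

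Because the component is a sink, $P_x^*+e$ is always $P^*_y$ or $P_y$. So $N^*$ is arc-consistent. Let $n$ be the arity of $t$, and put $N^1=\dots=N^n=N^*$.

*Pointing move.* Take a site with more than one value, and a homomorphism from its domain onto a simple algebra $S$. Preimages of absorbing subalgebras absorb, so $S$ has no proper absorbing subalgebra.

Given a surjective homomorphism $h_y:P_y\to S$ and a step $e:y\to z$, consider
$$T=\{(h_y(a),b):(a,b)\in R_e\}\subseteq S\times P_z.$$
Being connected through $T$ is a congruence on $S$. If this congruence is full, (C1a) gives $T=S\times P_z$. Otherwise it is equality, and $T$ defines a surjective homomorphism $h_z:P_z\to S$ with $h_y(a)=h_z(b)$ on $R_e$. In that case call $e$ and $\bar e$ *rigid*.

Propagate the initial homomorphism along rigid steps, and let $W$ be the set of sites reached. For each $s\in S$, the nodes $(y,h_y^{-1}(s))$ lie in one strong component. So each $y\in W$ receives only one homomorphism.

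Let $N[s]$ restrict each $y\in W$ to $h_y^{-1}(s)$. A rigid step maps its domain in $N[s]$ onto the next domain in $N[s]$. A non-rigid step maps it onto the entire next domain in $N$. Hence $N[s]$ is arc-consistent, and it is closed by idempotence. Take $t,s_1,\dots,s_n,s^*$ from (C1b), and put $N^*=N[s^*]$ and $N^i=N[s_i]$.

*Both moves preserve the Prague property.* In both cases, at every site $y$,
$$t(c_1,\dots,c_n)\in P_y^*\quad\text{if } c_i\in P_y^i\text{ for all but at most one } i. \tag{1}$$
By Theorem 4, it suffices to show that $E_p^*$ is the restriction of $E_p$ to $P^*_x$, for every closed walk $p$ at $x$. One inclusion is immediate. For the other, let $a,b\in P_x^*$ be $E_p$-equivalent.

In a pointing move, if all steps of $p$ are rigid, traces starting in $N^*$ stay there and the claim follows. So in that move assume $p$ has a non-rigid step.

The relation $E_p^i$ is transitive on a finite set in which every element has a successor and a predecessor. Every element therefore has a successor and a predecessor that carry loops. For each $i$, choose:

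- a trace $\sigma_i$ of $p^{2\omega}$ from $a$ to some $a_i$ with $(a_i,a_i)\in E_p^i$;
- a trace $\tau_i$ of $p^{2\omega}$ to $b$ from some $b_i$ with $(b_i,b_i)\in E^i_p$.

In an absorbing move these traces stay in $N^*$. In a pointing move, $\sigma_i$ passes from $N^*$ to $N^i$ at its first non-rigid step, and $\tau_i$ passes from $N^i$ to $N^*$ at its last. This is possible because, across a non-rigid step, every value has a partner in every $N[s]$.

The elements $a_i,a,b,b_i$ are all $E_p$-equivalent. Form an array whose $i$-th row concatenates:

1. $\sigma_i$;
2. $i-1$ traces of $p^\omega$ in $N^i$ from $a_i$ to itself;
3. a trace of $p^\omega$ in $N$ from $a_i$ to $b_i$;
4. $n-i$ traces of $p^\omega$ in $N^i$ from $b_i$ to itself;
5. $\tau_i$.

Every column either lies entirely in $N^*$ or satisfies the hypothesis of (1). Applying $t$ to the columns gives a trace of $p^{(n+4)\omega}$ in $N^*$ from $a$ to $b$. Thus $(a,b)\in E_p^*$. ∎

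**Theorem 8.** *On networks of size $O(m)$ with bounded degrees and domains, Algorithm 4 takes time $O(m\log m)$.*

*Proof.* Only finitely many algebras occur, so absorbing subalgebras, simple quotients, and the elements $s^*$ are tabulated in advance.

Maintain a partition of the nodes $(x,A)$, $A\subseteq Q_x$, by uniting

- $(x,A)$ and $(x,B)$ when $A\cap P_x=B\cap P_x$;
- $(x,A)$ and $(y,B)$ when some step $e:x\to y$ has $a\in A\Leftrightarrow b\in B$ for all $(a,b)\in R_e$.

Both conditions persist when the network shrinks, so classes never split.

Call $(x,A)$ *live* if $\emptyset\ne A\cap P_x\ne P_x$. It then represents the node $(x,A\cap P_x)$ of the set digraph. By arc consistency, a class with one live node has only live nodes, and unions of the second kind between live nodes correspond exactly to reversible arcs.

The network is balanced after every move. The live classes are therefore the strong components of the set digraph. Such a class is a sink exactly when none of its nodes has an irreversible outgoing arc.

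Call a node *ready* if it is live, represents an absorbing subalgebra, and has no irreversible outgoing arc. Readiness depends only on the site, its links, and its neighbors. Keep a count of the non-ready nodes of each class, and a list of the classes with count zero.

Any listed class gives an absorbing move. If the list is empty, no domain has a proper absorbing subalgebra, and a graph search makes a pointing move in time $O(|W|)$.

In either move, the work and the number of updates are proportional to the number of domains that shrink. Each domain shrinks $O(1)$ times. Uniting classes by size gives the bound. ∎

### Relax and round

In this subsection $\Gamma$ is symmetric. The relation between balance and linear programming is discussed by Brady [2022], and that between finite covers and symmetric polymorphisms by Butti and Dalmau [2021]. The use of Ramsey's theorem follows the method of canonical functions [Bodirsky and Pinsker, 2011].

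**Theorem 9.** *A closed network $N$ with a balanced subnetwork $N'$ has a solution.*

*Proof.* At each site, identify the nodes of the set digraph of $N'$ with distinct elements of one finite set $\Sigma$. The reversible arcs along a step $e$ form a partial injection of $\Sigma$. Extend it to a permutation $\pi_e$, with $\pi_{\bar e}=\pi_e^{-1}$.

Form covers of $N$ and $N'$ as follows. The sites are the pairs $(x,g)$, where $g$ is a permutation of $\Sigma$. Each step $e:x\to y$ gives steps $(x,g)\to(y,\pi_eg)$ with the same relation as $e$.

The cover of $N'$ is balanced, because cycles of its set digraph project to closed walks. Along a reversible arc of the cover, the element $g^{-1}(A)\in\Sigma$ attached to the node $((x,g),A)$ does not change. So two nodes of one site in one strong component coincide, and the cover of $N'$ is Prague.

By Theorems 6 and 7, the cover of $N$ has a solution $s$. Let $f$ be a symmetric term of arity $|\Sigma|!$, and give $x$ the value $f((s_{x,g})_g)$. For a step $e:x\to y$, all pairs $(s_{x,g},s_{y,\pi_eg})$ lie in $R_e$. Applying $f$ and using its symmetry shows that the values of $x$ and $y$ satisfy $R_e$. ∎

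The **type** of a distribution $\mu$ on $\Theta$ is the map $(A,B)\mapsto\operatorname{sign}(\mu(A)-\mu(B))$ on pairs of subsets of $\Theta$.

**Theorem 10.** *There is a map $\varphi$ from types to formats such that, for every rule $\rho$ and every distribution $\lambda$ on $\rho$ with marginals $\lambda_1,\dots,\lambda_k$,*
$$(\varphi(\operatorname{type}\lambda_1),\dots,\varphi(\operatorname{type}\lambda_k))\in\rho.$$

*Proof.* For each rule, choose one distribution $\lambda$ for each tuple of marginal types that occurs. Let $r_\lambda$ be the number of distinct masses $\lambda(A)$, $A\subseteq\rho$. A type $\tau$ likewise determines a support, a number $r_\tau$ of distinct masses, and the rank of each subset among these masses.

For a large integer $M$, build a network $N'$ with

- a site $(\tau,I)$ for each type $\tau$ and each $r_\tau$-element set $I\subseteq[M]$;
- a site $(\lambda,I)$ for each chosen $\lambda$ and each $r_\lambda$-element set $I\subseteq[M]$.

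The domain of a site is the support of $\tau$ or $\lambda$. If a subset has the $j$-th smallest mass, define its *height* at the site to be the $j$-th smallest element of $I$.

For a site $(\lambda,I)$ and a port $i$, let $I_i$ be the set of heights of the preimages $\{u:u_i\in A\}$, $A\subseteq\Theta$. Link $(\lambda,I)$ to $(\operatorname{type}\lambda_i,I_i)$ by the $i$-th projection. A set and its preimage then have the same height.

The network $N'$ is arc-consistent. An arc from a set to its preimage is reversible and preserves height. Consider an arc from a set $A$ of tuples to its projection. The preimage of that projection contains $A$, and every tuple of the domain has positive mass. So height does not decrease, and it increases unless the arc is reversible. Hence $N'$ is balanced.

Enlarge the domains to $\Theta$ and to the full rules, and the relations to the full projections. The resulting network is closed, so it has a solution by Theorem 9.

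For $M$ large, Ramsey's theorem gives a set $U\subseteq[M]$, larger than every $r_\tau$ and $r_\lambda$, such that for $I\subseteq U$ the value at $(\tau,I)$ depends only on $\tau$. Call this value $\varphi(\tau)$. The value at a site $(\lambda,I)$ with $I\subseteq U$ is then the required tuple of $\rho$. ∎

Conversely, applying such a map $\varphi$ to empirical distributions gives symmetric polymorphisms of all arities. Linear programming determines which tuples of types occur, so symmetry is decidable.

A **relaxed solution** gives each operator $o$ a distribution $\lambda_o$ on its rule, and each tensor $x$ a distribution $\mu_x$ on $\Theta$. Its value is $\sum_xw_xz_x$, where
$$z_x=\max_{\text{ports }(o,i)\text{ of }x}\|\lambda_{o,i}-\mu_x\|_1.$$

**Theorem 11.** *A relaxed solution of value at most $2\,\mathrm{OPT}+2\delta$ can be found with $O(m\,\delta^{-2}\log m)$ arithmetic operations.*

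*Proof.* Point masses on an optimal placement have value at most $2\,\mathrm{OPT}$.

Each $z_x$ is a maximum of at most $2^{|\Theta|}m$ linear forms $\ell$, each with values in $[-2,2]$. Replace it by $\beta^{-1}\ln\sum_\ell e^{\beta\ell}$, where $\beta=\delta^{-1}\ln(2^{|\Theta|}m)$. The objective stays convex and changes by at most $\delta$. Along any feasible segment parametrized by $[0,1]$, its second derivative is at most $16\beta$, because the sizes sum to one.

The Frank-Wolfe method therefore has error at most $32\beta/(T+2)$ after $T$ iterations [Jaggi, 2013]. The feasible set is a product of simplices of constant size, so an iteration takes $O(m)$ operations. Take $T=\lceil32\beta/\delta\rceil$. ∎

**Theorem 12.** *A relaxed solution of value at most $\zeta\in(0,1/2]$ can be rounded, in time $O(m\log(1/\zeta))$, to a placement of cost $O(1/\log(1/\zeta))$.*

*Proof.* Consider systems on $\mathbb R^\rho_{\ge0}$ made of equations $\lambda_i(A)=\lambda_i(B)$. There are finitely many, and each has the solution $0$. By Hoffman's bound [1952], there is a constant $H\ge1$ such that any non-negative vector satisfying each equation of such a system to within $2\eta$ is within $H\eta$, in $\ell_1$, of an exact non-negative solution. Put $C=H+2$.

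Fix $0<\eta<1/H$. Call a tensor $x$ *good* if $z_x\le\eta$ and no difference $|\mu_x(A)-\mu_x(B)|$ lies in $(\eta,C\eta]$. For good $x$, let $\tau_x(A,B)$ be $0$ if this difference is at most $\eta$, and the sign of $\mu_x(A)-\mu_x(B)$ otherwise.

Consider an operator $o$. At each of its ports $i$ that is attached to a good tensor $x$, impose $\lambda_i(A)=\lambda_i(B)$ for all pairs with $\tau_x(A,B)=0$. The distribution $\lambda_o$ satisfies these equations to within $2\eta$. So some exact solution $\lambda'$ has $\|\lambda'-\lambda_o\|_1\le H\eta<1$, and in particular $\lambda'\neq0$.

Passing from $\mu_x$ to $\lambda'_i$ changes each difference by at most $(H+1)\eta<C\eta$. After normalization, $\lambda'$ therefore has marginal type exactly $\tau_x$ at each of these ports. By Theorem 10, the rule of $o$ contains a tuple with format $\varphi(\tau_x)$ at every port attached to a good tensor $x$. Select such a tuple for each operator. No good tensor is re-encoded.

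Try all $\eta=C^j\sqrt\zeta<1/H$ with $j\ge0$. If $\zeta$ is above a suitable constant, any placement meets the bound. Otherwise there are $K=\Theta(\log(1/\zeta))$ candidates, and their intervals $(\eta,C\eta]$ are disjoint.

The tensors with $z_x>\eta$ have total size at most $\sqrt\zeta$. Each tensor has at most $4^{|\Theta|}$ differences. So for some candidate, the tensors that are not good have total size at most $\sqrt\zeta+4^{|\Theta|}/K$. The cost is at most $|\Theta|$ times this quantity. ∎

### Hardness

The reduction uses long codes with a wildcard symbol, following Bansal and Khot [2009]. Their result covers odd cycle transversal, which corresponds to the transposition table with two formats.

**Theorem 13.** *The second part of Theorem 1 holds.*

*Proof.* Suppose $\Gamma$ has no symmetric polymorphism of arity $r$. Let $k$ be the largest arity of a rule, and fix $\varepsilon\in(0,1/2)$.

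For an $r$-tuple $a$ over any set, let $\nu_a$ be the following distribution on strings of length $n$. Independently in each position, write $*$ with probability $\varepsilon$, and a uniformly random entry of $a$ otherwise. For a string $z$ over $\rho\cup\{*\}$, let $z^i$ be its projection to port $i$, with wildcards kept.

*Construction.* Given a unique game, create the following.

1. For each $v\in V$ and $x\in(\Theta\cup\{*\})^n$, create an entry $(v,x)$ of size $\sum_{a\in\Theta^r}\nu_a(x)$.
2. For each $v$, each rule $\rho$, and each $z\in(\rho\cup\{*\})^n$, create an operator with rule $\rho$. An input port $i$ reads $(v,z^i)$. An output port $i$ writes a fresh tensor of size $\sum_{u\in\rho^r}\nu_u(z)$, which feeds a merge together with $(v,z^i)$. The fresh tensor belongs to $v$ and has string $z^i$.
3. For each edge $uv$, create a merge that reads $(u,x)$ and $(v,y)$ whenever, for every $j$, the symbols $x_j$ and $y_{\pi_{uv}(j)}$ are equal or one of them is $*$.

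The outputs of the auxiliary merges in items 2 and 3 have size $0$. The graph is acyclic, and it has polynomial size because $n$ is constant. The tensors of each $v$ have total size $Z$, which depends only on $\Gamma$ and $r$. Normalization divides all sizes by $Z|V|$. Put
$$c=\frac1{8kZ},\qquad\alpha=\frac1{4k|\Theta|},\qquad\gamma=\frac1{2|\Theta|^{r+2}}.$$

*Yes case.* Give each tensor of $v\in V_0$ the format in position $L(v)$ of its string, unless that symbol is $*$. Every operator has a tuple that agrees with these formats. The remaining tensors have normalized size at most $2\varepsilon$. Hence $\mathrm{OPT}\le2|\Theta|\varepsilon$.

*No case.* Suppose a placement has cost at most $c$. For at least half of the vertices $v$, the re-encoded tensors of $v$ have unnormalized size at most $1/(4k)$. Fix such a $v$. Let $S_{v,\theta}$ be the set of strings $x$ with $F_{(v,x)}=\{\theta\}$.

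Suppose that each $a\in\Theta^r$ has a format $f(a)$ with $\nu_a(S_{v,f(a)})>1-1/(2k)$. This format is unique and $\nu_a$ ignores the order of $a$, so $f$ is symmetric.

Take a rule $\rho$ and $u\in\rho^r$, and draw $z$ from $\nu_u$. Then $z^i$ has distribution $\nu_{u^i}$, where $u^i\in\Theta^r$ lists the $i$-th coordinates of $u$. With probability at least $1-\frac12-\frac1{4k}>0$, every $z^i$ lies in $S_{v,f(u^i)}$ and no fresh output of the operator for $(v,\rho,z)$ is re-encoded. That operator then selects the tuple $(f(u^i))_i$, which must lie in $\rho$. So $f$ is a polymorphism, a contradiction.

Hence there is $a$ with $\nu_a(S_{v,\theta})\le1-1/(2k)$ for all $\theta$. These measures sum to at least $1-1/(4k)$, so two distinct formats $\theta,\theta'$ each have measure at least $\alpha$. By pigeonhole, some set $V_0$ of at least $\gamma|V|$ vertices shares the same triple $(a,\theta,\theta')$.

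Let $\mu$ be the empirical distribution of $a$. Define a Markov chain on $\operatorname{supp}\mu\cup\{*\}$ by the joint law of two consecutive states:
$$\Pr(b,b)=(1-2\varepsilon)\mu(b),\qquad\Pr(b,*)=\Pr(*,b)=\varepsilon\mu(b).$$
It is reversible, irreducible, and aperiodic, and its $n$-fold product has stationary measure $\nu_a$. Restrict all sets of strings to this state space.

Let $uv$ be an edge inside $V_0$, and align coordinates by $\pi_{uv}$. A transition from $S_{u,\theta}$ to $S_{v,\theta'}$ would give a merge whose inputs have different formats, so there is none. By (C5), the lists
$$L(v)=J(S_{v,\theta})\cup J(S_{v,\theta'})$$
satisfy every edge inside $V_0$. Their sizes are bounded in terms of $\Gamma$, $r$, and $\varepsilon$ alone. Using this bound as $t$ in (C4) contradicts the no case.

Since $c$ does not depend on $\varepsilon$, rescaling $\varepsilon$ completes the proof. ∎

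### Derive

**Proof of Theorem 3.** Every operator and tensor lies on an entry-exit path. Apart from $c$ itself, each is therefore upstream or downstream of $c$. An edge from the upstream side to the downstream side would give an entry-exit path avoiding $c$. An edge in the other direction would give a cycle. The two sides thus interact only through $s_c=\mathrm{id}$ and can be treated separately.

*From the downstream side to $\Gamma^\downarrow$.* Give $c$ the sort $\{\mathrm{id}\}$. In topological order, give each output of an operator the sort generated by the sorts of its inputs. In any derivation, each $s_x$ lies in the sort of $x$. Derivations of the downstream side are therefore exactly the solutions of an instance over $\Gamma^\downarrow$, which is built in linear time.

*From $\Gamma^\downarrow$ to a dominated graph.* Each sort $D$ has a gadget of constant size, fed only by $c$, with a designated tensor whose possible values are exactly $D$. This follows by induction on the definition of sorts, using a separate gadget for each input.

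Given an instance over $\Gamma^\downarrow$, realize each constraint $\hat\rho\cap(D_1\times\dots\times D_k)$ with one gadget per port and one operator with rule $\rho$. The operator reads the designated tensors of its input ports. Each of its outputs feeds a merge together with the designated tensor of that port. Finally, for each variable, merge the designated tensors of consecutive occurrences.

The only entry of this graph is $c$, so $c$ dominates it. The graph has linear size, and it has a derivation exactly when the instance has a solution.

*The upstream side.* Inserting splits ensures that each tensor has at most one consumer, and it preserves derivations and linear size. Reversing all edges then gives a graph over the table with inputs and outputs exchanged. The two reductions above therefore relate the upstream side to $\Gamma^\uparrow$ in the same way.

Both parts now follow from Theorem 2, applied to $\Gamma^\downarrow$ and $\Gamma^\uparrow$. ∎
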